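# The Optimal Sample Complexity of PAC Learning from an Untrusted Base Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The voting algorithms that attain the optimal sample complexity of realizable PAC learning assume that each answer of their base learner depends only on the subsample it was handed. This work determines the cost of dropping that assumption. If the base learner remembers its earlier calls, then $\Theta(\log^*(1/\varepsilon))$ calls on subsamples are necessary and sufficient for optimality. If it sees the whole sample, no number of such calls suffices, but deliberate mislabeling does: three empirical risk minimizers on partly mislabeled data form an optimal vote, for every choice of the minimizers. For sample-consistent base learners, we determine the trade-off between examples and mislabeled calls up to numerical constant factors.

## 1. Introduction

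The classic guarantee for PAC learning asks very little of the algorithm. Any concept consistent with enough examples has small error rate, regardless of how it was found. This guarantee exceeds the optimal sample complexity by a logarithmic factor. Hanneke (2016) removed that factor by calling a sample-consistent base learner on many subsamples and taking a majority vote.

In exchange, the base learner has to be trusted. Its output must be a function of the subsample it is given, and this cannot be checked by examining the output. The assumption fails for a solver that is warm-started from its previous solution, or that keeps constraints between calls. It also fails for a solver with access to the full data set. Without it, Hanneke's vote can be as bad as the worst consistent classifier. We therefore ask whether the logarithmic factor can be removed when nothing is assumed about how the base learner chooses among its valid answers, and how many calls this takes.

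We answer this for two kinds of base learner. For one that remembers its earlier calls, the best use of any fixed number $K$ of calls on subsamples replaces the logarithm by its $\lceil K/2\rceil$-fold iterate. Thus the iterated logarithms of Simon (2015) are unavoidable for every method of choosing subsamples and combining answers. About $2\log^*(1/\varepsilon)$ calls are necessary for optimality, and $(2+\gamma)\log^*(1/\varepsilon)$ suffice for any fixed $\gamma>0$.

For a base learner that sees the entire sample, calls on subsamples gain nothing. Optimality can nevertheless be restored by requiring each voter to be right on one part of the sample and *as wrong as possible* on another. The resulting bound holds simultaneously for all solutions of three empirical optimization problems, just as the classic bound holds for all consistent concepts.

## 2. Notation

Let $\mathcal X$ be an instance space, and let $\mathbb C$ be a set of classifiers $\mathcal X\to\{-1,+1\}$ of VC dimension at most $d$. We assume $d\ge2$ throughout. The sample $S=\{(X_i,f^\star(X_i))\}_{i=1}^m$ consists of independent draws from a distribution $\mathcal P$, labeled by a target $f^\star\in\mathbb C$. Write $\mathrm{ER}(h)=\{x:h(x)\ne f^\star(x)\}$ and $\mathrm{er}(h)=\mathcal P(\mathrm{ER}(h))$. For a data set $T$, let $\mathbb C[T]$ be the set of concepts consistent with $T$. Let $[n]=\{1,\dots,n\}$.

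An *aggregator* is a possibly randomized algorithm that receives $S$. It knows $\mathcal X,d,\varepsilon,\delta$, but can access $\mathbb C$ only through a *base learner* $L$. In its $k$th call it submits a data set $T_k$, chosen adaptively. It receives a classifier $h_k\in\mathbb C[T_k]$, or the symbol $\bot$ if $\mathbb C[T_k]=\emptyset$. It may inspect each $h_k$ on all of $\mathcal X$. After finitely many calls it outputs an arbitrary classifier $\hat h$.

A call is *faithful* if $T_k$ is a subsample of $S$, and *unfaithful* otherwise. The base learner is

- *memoryless* if $h_k$ is a function of $T_k$;
- *stateful* if $h_k$ is a function of $T_1,\dots,T_k$;
- *clairvoyant* if $h_k$ is a function of $T_1,\dots,T_k$ and $S$.

**Definition 1.** Let $\mathcal M^{\rm st}_K(\varepsilon,\delta)$ be the least $m$ such that, on every instance space, some aggregator making at most $K$ calls, all faithful, achieves $\mathbb P(\mathrm{er}(\hat h)\le\varepsilon)\ge1-\delta$ for all $\mathbb C,\mathcal P,f^\star$ as above and all stateful $L$. Define $\mathcal M^{\rm cl}_K(\varepsilon,\delta)$ likewise for clairvoyant $L$, allowing any number of faithful calls and at most $K$ unfaithful ones.

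Let $\mathrm{Log}(z)=\ln\max\{z,e\}$, and let $\mathrm{Log}^{(J)}$ be its $J$-fold iterate. Let $\mathrm{Log}^*(z)$ be the least $J\ge1$ with $\mathrm{Log}^{(J)}(z)=1$. We will use the inequality
$$\mathrm{Log}(yz)\le \mathrm{Log}(y)+z\qquad(y,z\ge0).\tag{1}$$
Asymptotic statements refer to $\varepsilon,\delta$ below numerical constants. The constants they hide are numerical, and in particular do not depend on $d$ or $K$. We make the customary assumption that the events considered are measurable.

## 3. Background

For $\varepsilon\le1/8$ and $\delta\le1/100$, the lower bounds of Blumer, Ehrenfeucht, Haussler, and Warmuth (1989) and Ehrenfeucht, Haussler, Kearns, and Valiant (1989) imply that any learner for a class of VC dimension $d\geq 2$ needs
$$m\ge\max\left\{\frac{d}{64\varepsilon},\ \frac{7}{8\varepsilon}\ln\frac1\delta\right\}.\tag{2}$$
This applies to both quantities in Definition 1. In the other direction, Vapnik (1982) and Blumer et al. (1989) showed that
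$$O\left(\frac1\varepsilon\left(d\,\mathrm{Log}\frac1\varepsilon+\mathrm{Log}\frac1\delta\right)\right)\tag{3}$$
examples suffice for all members of $\mathbb C[S]$ at once. One faithful call therefore achieves (3), even with a clairvoyant base learner.

Simon (2015) showed that a vote of $2J-1$ consistent classifiers achieves
$$O\left(\frac{4^J\sqrt J}{\varepsilon}\left(d\,\mathrm{Log}^{(J)}\frac1\varepsilon+J+\mathrm{Log}\frac1\delta\right)\right).\tag{4}$$
His argument needs each classifier to be consistent with data independent of the earlier classifiers, so it tolerates a stateful base learner. The best choice of $J$ leaves a factor $2^{O(\log^*(1/\varepsilon))}$.

Hanneke (2016) matched (2). The same has since been shown for bagging (Larsen, 2023) and for a vote of three classifiers trained on disjoint samples (Rawal and Zhivotovskiy, 2026, following Aden-Ali, Høgsgaard, Larsen, and Zhivotovskiy, 2024). These results concern memoryless base learners.

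The restriction matters. In Hanneke's construction, each example belongs to at least two thirds of the subsamples. Whatever the order of the calls, a stateful base learner has therefore seen every example once it has received more than a third of them. From then on it can return the worst member of $\mathbb C[S]$, which then wins the vote.

Two negative results are close to the present work. Aden-Ali et al. (2024) proved that a vote of three classifiers trained on nested samples can lose a $\log\log$ factor. Our lower bound for stateful base learners builds on their idea of placing one gap in the data inside another, but it applies to any number of calls and to every aggregator. Larsen, Pabbaraju, and Shetty (2026) showed that adaptively inserted, correctly labeled examples can coordinate the voters of the known optimal algorithms and restore the logarithm. In our setting the data are untouched, and the coordination takes place inside the base learner.

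Predictors based on the one-inclusion graph also attain the optimal bound (Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy, 2023). Daskalakis and Golowich (2024) approximate such predictors using only yes/no consistency queries. These methods consult the concept space again at every test point, whereas an aggregator must finish its calls during training.

## 4. Main Results

### 4.1 Sketch of the Approach

Against a stateful base learner, we reveal the sample in $K$ equal installments and vote over the $K$ answers. Simon's analysis takes a union bound over coalitions of voters, which causes the exponential factor in (4). We instead track the number of mistakes made so far at each point.

Suppose a point reaches some count and is then misclassified $g$ more times. At least half of these further mistakes are made by classifiers that have seen at least $g/2$ new installments in the meantime. So raising the count by $g$ applies one more logarithm to the error bound, at the price of a factor $(K/g)^2$. We let $g$ grow geometrically, so that each large factor is absorbed by the logarithm that follows it.

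For the lower bound, the base learner answers odd-numbered calls with classifiers that err on a nested sequence of gaps in the data. It does the same for even-numbered calls in a separate region. On the two innermost gaps, the odd answers contradict the even answers, and the aggregator cannot tell which group is right.

Against a clairvoyant base learner, we give each voter a set of examples it must fit, a set it is rewarded for misclassifying, and a set it ignores. Suppose *some* optimal solution errs on a few ignored examples. If those examples are moved to the rewarded set, then *every* optimal solution errs on them. This lets us compare adversarial tie-breaking with a fixed tie-breaking rule, under which the voters are independent. By the $\varepsilon$-net theorem, only $O(d)$ examples need to be moved.

### 4.2 Formal Details

The first algorithm is the nested form of Simon's vote, for a sample of size $m=Kb$.

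> **Algorithm** $\mathbb A_1(S;K)$
>
> 0. For $k=1,\dots,K$, let $h_k$ be the answer of $L$ on the first $kb$ examples
> 1. Return $\mathrm{Majority}(h_1,\dots,h_K)$

**Theorem 2.** *For every $K\ge1$,*
$$\mathcal M^{\rm st}_K(\varepsilon,\delta)=\Omega\left(\frac1\varepsilon\left(d\,\mathrm{Log}^{(\lceil K/2\rceil)}\frac1\varepsilon+\mathrm{Log}\frac1\delta\right)\right).$$
*For every integer $1\le J\le\lceil K/2\rceil$, writing $\kappa=K/(\lceil K/2\rceil-J+1)$,*
$$\mathcal M^{\rm st}_K(\varepsilon,\delta)=O\left(\frac{\kappa^3}\varepsilon\left(d\,\mathrm{Log}^{(J)}\frac1\varepsilon+\mathrm{Log}\frac1\delta\right)\right).$$
*The upper bound is achieved by $\mathbb A_1$ with at most $K$ calls.*

For each fixed $K$, the choice $J=\lceil K/2\rceil$ makes the two bounds match. The choice $J=\mathrm{Log}^*(1/\varepsilon)$, together with the lower bound, gives the following.

**Corollary 3.** *If $\gamma\in(0,1]$ and $K\ge(2+\gamma)\mathrm{Log}^*(1/\varepsilon)$, then*
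$$\mathcal M^{\rm st}_K(\varepsilon,\delta)=O\left(\frac{1}{\gamma^3\varepsilon}\left(d+\mathrm{Log}\frac1\delta\right)\right).$$
*Conversely, if $\mathcal M^{\rm st}_K(\varepsilon,\delta)\le Cd/\varepsilon$ with $\varepsilon\le 1/8$ and $\delta\le1/100$, then $K\ge2\,\mathrm{Log}^*(1/\varepsilon)-C'$, where $C'$ depends only on $C$.*

For the second algorithm, fix any weights $w_1,\dots,w_m>0$ in advance. A *marking* is a map $\omega:[m]\to\{\text{keep},\text{flip},\text{drop}\}$. A concept is *admissible* for $\omega$ if it is consistent with the kept examples and, among all such concepts, maximizes the reward
$$\sum_{i:\ \omega(i)=\text{flip}}w_i\,\mathbf 1[h(X_i)\ne f^\star(X_i)].$$
For $\rho\in(0,1/3]$, a *$\rho$-random marking* treats the indices independently. It keeps each with probability $1/3$, flips it with probability $\rho$, and otherwise drops it.

> **Algorithm** $\mathbb A_2(S;\rho)$
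>
> 0. Draw three independent $\rho$-random markings $\omega_1,\omega_2,\omega_3$
> 1. For $j=1,2,3$, let $h_j$ be any concept admissible for $\omega_j$
> 2. Return $\mathrm{Majority}(h_1,h_2,h_3)$

**Theorem 4.** *There is a numerical constant $c$ with the following property. For all $m\ge1$, $\rho\in(0,1/3]$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample and the markings, **every** admissible triple satisfies*
$$\mathrm{er}(\mathrm{Majority}(h_1,h_2,h_3))\le\frac cm\left(d\,\mathrm{Log}\frac1\rho+\mathrm{Log}\frac1\delta\right).$$

Take $\rho=1/3$ and all $w_i=1$. Form a data set containing $m+1$ copies of each kept example and one copy of each flipped example with its label reversed. The target makes at most $m$ mistakes on this data set, so every concept minimizing the number of mistakes on it is admissible. Hence **three calls to an empirical risk minimizer achieve the optimal sample complexity, even if the three minimizers are chosen jointly by an adversary who knows $S$, $\mathcal P$, $f^\star$ and the markings.**

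This uses a base learner that can minimize mistakes on unrealizable data. With one that only finds consistent concepts, many more calls are needed, and the trade-off is as follows.

**Theorem 5.** *For every $K\ge0$,*
$$\mathcal M^{\rm cl}_K(\varepsilon,\delta)=\Theta\left(\frac1\varepsilon\left(d\,\mathrm{Log}\left(\frac{d}{\varepsilon(K+d)}\right)+\mathrm{Log}\frac1\delta\right)\right).$$

At $K=0$ this is the classic bound (3). For constant $\delta$, reaching the optimal bound takes $\Theta(d/\varepsilon)$ unfaithful calls.

### 4.3 Proof of Theorem 2

We use the following lemma of Simon (2015), in the form given by Hanneke (2016, Section 4.1).

**Lemma 6.** *There is a numerical constant $\tilde c$ such that, for any measurable $R\subseteq\mathcal X$ and $\delta\in(0,1)$, a sample $\tilde S$ of $n$ independent examples satisfies, with probability at least $1-\delta$,*
$$\forall h\in\mathbb C[\tilde S],\qquad \mathcal P(R\cap\mathrm{ER}(h))\le\frac{\tilde c}{n}\left(d\,\mathrm{Log}\frac{n\mathcal P(R)}{d}+\mathrm{Log}\frac1\delta\right).$$

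In this subsection, $\ell_0=1/\varepsilon$ and $\ell_i=\mathrm{Log}^{(i)}(1/\varepsilon)$. This sequence is nonincreasing and bounded below by $1$.

**Proof of the upper bound.** Lowering $J$ to $\mathrm{Log}^*(1/\varepsilon)$, if it is larger, does not increase the claimed bound. If $K>4J$, we may make only $4J$ calls. This gives $\kappa\le4$, while the original $\kappa$ was at least $1$. So we may assume $K\le4\,\mathrm{Log}^*(1/\varepsilon)\le4/\varepsilon$.

Fix a numerical constant $c_1\ge4$ with $c_1\ge16\tilde c(\ln c_1+18)$. Put $q=\mathrm{Log}(1/\delta)$ and $B_i=c_1\kappa^38^{J-i}$. Let $m=Kb$ be the least multiple of $K$ that is at least $B_J(d\ell_J+q)/\varepsilon$. Since $K\le4/\varepsilon$,
$$m\le2B_J(d\ell_J+q)/\varepsilon\le B_0\ell_0^2(d+q).\tag{5}$$

Let $r=\lceil K/2\rceil-J+1$. For $i\in[J]$, let $g_i=\lceil r2^{-(J-i+1)}\rceil$ and $\theta_i=g_1+\dots+g_i$, and let $\theta_0=0$. Then $\theta_J<r+J$, so $\theta_J\le\lceil K/2\rceil$. Define
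$$V_{i,k}=\{x:\text{at least }\theta_i\text{ of }h_1,\dots,h_k\text{ misclassify }x\},\qquad v_i=m\,\mathcal P(V_{i,K}).$$
The vote errs only on $V_{J,K}$, so its error rate is at most $v_J/m$.

Fix $i\in[J]$, and write $s=J-i$ and $u=\lceil g_i/2\rceil$. Consider $x\in V_{i,K}$, and let $\tau\ge0$ be the first time with $x\in V_{i-1,\tau}$. At least $g_i$ mistakes on $x$ occur after time $\tau$, and at most $u-1$ of them occur before time $\tau+u$. Hence $x\in V_{i-1,k-u}\cap\mathrm{ER}(h_k)$ for at least $g_i/2$ values of $k$. Integrating over $x$,
$$\mathcal P(V_{i,K})\le\frac2{g_i}\sum_{k=u}^K\mathcal P\big(V_{i-1,k-u}\cap\mathrm{ER}(h_k)\big).\tag{6}$$

Because $L$ is stateful, $V_{i-1,k-u}$ is determined by the first $(k-u)b$ examples. The classifier $h_k$ is consistent with the next $ub$ examples. Apply Lemma 6 conditionally on the former examples, using $ub\,\mathcal P(V_{i-1,k-u})\le v_{i-1}$. This gives
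$$\mathcal P\big(V_{i-1,k-u}\cap\mathrm{ER}(h_k)\big)\le\frac{\tilde c}{ub}\left(d\,\mathrm{Log}\frac{v_{i-1}}d+1+\xi_{i,k}\right)$$
for a random variable $\xi_{i,k}\ge0$ with $\mathbb P(\xi_{i,k}>z)\le e^{-z}$ for all $z>0$.

Let $\xi_i=\frac1K\sum_{k=u}^K\xi_{i,k}$. By convexity, $\mathbb E e^{\xi_i/2}\le2$. By Markov's inequality, except with probability $\delta2^{-(s+1)}$,
$$1+\xi_i\le1+2q+2(s+2)\ln2\le(6+2s)q.$$
With probability at least $1-\delta$ this holds for all $i\in[J]$, and we work on that event. Since $K/g_i\le\kappa2^{s+1}$, inequality (6) yields
$$v_i\le16\tilde c\,\kappa^24^s\left(d\,\mathrm{Log}\frac{v_{i-1}}d+(6+2s)q\right).\tag{7}$$

We show by induction that $v_i\le B_i(d\ell_i+q)$ for $i\in[J]$. We may assume $v_{i-1}\le B_{i-1}\ell_{i-1}^2(d+q)$. For $i=1$ this is (5), and for $i>1$ it follows from the inductive hypothesis. By (1),
$$d\,\mathrm{Log}\frac{v_{i-1}}d\le d(\ln B_{i-1}+2\ell_i)+d+q.$$
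The parenthesis in (7) is therefore at most $(\ln B_{i-1}+7+2s)(d\ell_i+q)$. Moreover,
$$\ln B_{i-1}+7+2s\le\ln c_1+10+3\ln\kappa+5s\le(\ln c_1+18)\kappa2^s.$$
By the choice of $c_1$, we obtain $v_i\le c_1\kappa^38^s(d\ell_i+q)$, which completes the induction. In particular, $v_J/m\le\varepsilon$. ∎

Both of our lower bounds use an elementary fact about balls thrown independently into boxes. The indicators that the boxes are empty are pairwise negatively correlated. So if the number of empty boxes in a given collection has mean $\mu$, its variance is at most $\mu$, and
$$\mathbb P(\text{fewer than }\mu/2\text{ of them are empty})\le4/\mu.\tag{8}$$

**Proof of the lower bound.** Let $J=\lceil K/2\rceil$ and $D=\lfloor d/2\rfloor$. Suppose an aggregator succeeds with $m$ examples. By adding calls on the empty data set, we may assume it makes exactly $2J$ calls. In view of (2), it suffices to show that $m\ge D\ell_J/(640\varepsilon)$ whenever $\ell_J\ge320$.

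*The scales.* Let $a_0=m/(2D)$, and for $i\in[J]$ let
$$b_i=\left\lceil\frac{80a_{i-1}}{\ln a_{i-1}}\right\rceil,\qquad a_i=\frac{a_{i-1}}{b_i},\qquad\text{so that}\qquad\frac{\ln a_{i-1}}{160}\le a_i\le\frac{\ln a_{i-1}}{80}.$$
By (2), $a_0\ge\ell_0/64$. If $a_{i-1}\ge\ell_{i-1}/320$, then $\ln a_{i-1}\ge\ell_i-\ln320\ge\ell_i/2$. By induction, the sequence is well defined and $a_i\ge\ell_i/320\ge1$. It follows that $a_{i-1}\ge e^{80a_i}\ge e^{80}a_i$.

*The instance.* Let $\mathcal P$ be uniform on $\mathcal X=[n]$, where $n$ will tend to infinity with all other parameters fixed. Independently for each $x$, draw a uniform sign $f^\star(x)$ and an independent uniform position $\phi(x)\in[0,1)$. For $U\subseteq[0,1)$, let $f_U$ equal $-f^\star$ on $\phi^{-1}(U)$ and $f^\star$ elsewhere. Let $\mathbb C$ consist of all $f_U$ with $U$ a union of at most $D$ intervals. This class contains $f^\star$ and has VC dimension at most $2D\le d$.

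*The base learner.* Let $R_0^0=[0,\frac12)$ and $R_0^1=[\frac12,1)$, each regarded as $D$ intervals of length $a_0/m$. Consider call number $k=2i-1+\sigma$, where $i\in[J]$ and $\sigma\in\{0,1\}$. The base learner cuts each of the $D$ intervals of $R^\sigma_{i-1}$ into $b_i$ equal pieces. It lets $R_i^\sigma$ be the union of the leftmost $D$ pieces containing no position of a point of $T_k$, and returns $f_{R_i^\sigma}$. If there are fewer than $D$ such pieces, it is *stuck*, and returns $f^\star$ from then on. This is a stateful base learner, and $R_i^\sigma$ has length $|R_i^\sigma|=Da_i/m$.

*It is rarely stuck.* Condition on $X_1,\dots,X_m$, on $f^\star$, on the aggregator's randomness, and on which half of $[0,1)$ contains each $\phi(x)$. Expose the positions gradually, as follows. At call $k=2i-1+\sigma$, first expose the positions of the points of $T_k$ that lie in $R^\sigma_{i-1}$. These determine $R_i^\sigma$. Then, for each other point positioned in $R^\sigma_{i-1}$, expose only whether it lies in $R_i^\sigma$.

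The exposed information determines $h_k$, and hence the next call. At every stage, the positions lying in either current set are conditionally independent and uniform on that set.

Fix $\sigma$. Let $N_i$ be the number of distinct sample points positioned in $R_i^\sigma$, with $N_i=0$ once the base learner is stuck. Given the past and $R_i^\sigma$, the count $N_i$ is binomial with at most $N_{i-1}$ trials and success probability $1/b_i$. Thus $N_i/(Da_i)$ is a nonnegative supermartingale with initial mean at most $1$. With probability at least $19/20$, it never exceeds $20$.

If $N_{i-1}\le20Da_{i-1}$, the conditional expected number of available pieces at call $2i-1+\sigma$ is at least
$$Db_i\left(1-\frac1{Db_i}\right)^{20Da_{i-1}}\ge Db_ie^{-40a_i}\ge\frac{80D\sqrt{a_{i-1}}}{\ln a_{i-1}}\ge20D\,a_{i-1}^{1/4}.$$
By (8), the conditional probability of becoming stuck at this call is at most $a_{i-1}^{-1/4}/5$. These bounds sum over $i$ to less than $1/100$. Accounting for both values of $\sigma$, the base learner is ever stuck with probability at most $0.12$.

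*The aggregator errs.* We now use a different conditioning. Fix $X_1,\dots,X_m$, the pairs $(\phi(x),f^\star(x))$ at sample points, the aggregator's randomness, and the answers $h_1,\dots,h_{2J}$. These determine the calls, the sets $R_i^\sigma$, whether the base learner is stuck, and the output $\hat h$. Suppose it is not stuck.

By induction on the calls, these particular answers occur if and only if $f_{R_i^\sigma}(x)=h_{2i-1+\sigma}(x)$ for all $i,\sigma,x$. This is a separate constraint on each pair $(\phi(x),f^\star(x))$. So the pairs at points outside the sample remain independent.

Let $W$ be the set of points outside the sample at which all odd-numbered answers give one label and all even-numbered answers give the other. A point outside the sample belongs to $W$ exactly when $\phi(x)\in R_J^0\cup R_J^1$. On $R_J^0$ the even answers are correct, and on $R_J^1$ the odd answers are correct. These two sets have equal length. Hence the labels $f^\star(x)$, $x\in W$, are conditionally independent uniform signs, and the number of mistakes of $\hat h$ on $W$ is $\mathrm{Binomial}(|W|,1/2)$.

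The sets $R_J^\sigma$ range over a finite family that does not depend on $n$. By the law of large numbers, $|W|/n$ is therefore $2Da_J/m+o(1)$, except on an event of vanishing probability. For large $n$, it follows that $\mathrm{er}(\hat h)\ge Da_J/(2m)$ with probability greater than $1/2$. The same is then true for some fixed choice of $(\phi,f^\star)$. We conclude that $\varepsilon\ge Da_J/(2m)\ge D\ell_J/(640m)$. ∎

### 4.4 Proof of Theorem 4

The next lemma is the $\varepsilon$-net theorem of Haussler and Welzl (1987), applied with $\varepsilon=1/4$ to the complements of the given sets.

**Lemma 7.** *There is a numerical integer $c_2$ with the following property. If $\mathcal F$ is a family of sets of VC dimension at most $d$, and $Q$ is a finite set with $|Q|\ge c_2d$, then there is $Q_0\subseteq Q$ of size $c_2d$ such that every member of $\mathcal F$ containing $Q_0$ contains at least three quarters of $Q$.*

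**Proof of Theorem 4.** Set
$$s=c_2d,\qquad M=\left\lceil1600\left(s\ln\frac{800}{\rho^2}+2d+\ln\frac9\delta\right)\right\rceil,\qquad\alpha=\frac{36M}m.$$
Consider two of the markings, $\omega$ and $\omega'$. Let $G$ be the event that some $h$ admissible for $\omega$ and some $h'$ admissible for $\omega'$ have $\mathcal P(\mathrm{ER}(h)\cap\mathrm{ER}(h'))>\alpha$. We will show that $\mathbb P(G)\le\delta/3$. The vote errs only where two voters err, so this gives the theorem with error bound $3\alpha$. We may assume $\alpha<1$.

Let $Z$ be the set of indices dropped by both markings. Let $H$ be the event that, for some admissible pair $h,h'$, at least $M$ examples indexed by $Z$ are misclassified by both.

Admissibility does not depend on the examples indexed by $Z$. Condition on the markings and on the other examples, and suppose that $G$ holds and $|Z|\ge m/18$. For a pair witnessing $G$, the number of common mistakes in $Z$ is binomial with mean at least $2M\ge8$. By Chebyshev's inequality, it is at least $M$ with probability at least $1/2$.

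Each index lies in $Z$ independently with probability at least $1/9$. A Chernoff bound gives $\mathbb P(|Z|<m/18)\le e^{-m/72}\le\delta/9$, where we used $m>36M$. Therefore
$$\mathbb P(G)\le2\,\mathbb P(H)+\delta/9.\tag{9}$$

To bound $\mathbb P(H)$, fix the entire sample, so that only the markings are random. Let $\mathcal F$ be the family of sets $\{i\in[m]:X_i\in\mathrm{ER}(h)\}$ with $h\in\mathbb C$. Its VC dimension is at most $d$. For each marking $\omega$, fix one admissible concept, and let $E(\omega)\in\mathcal F$ be its set of mistakes. Put $N(\omega,\omega')=|E(\omega)\cap E(\omega')|$. Since $E(\omega)$ avoids the kept indices, Lemma 8 in Appendix A gives
$$\mathbb E\,e^{N/400}\le e^{2d}.\tag{10}$$

For each pair $(\omega,\omega')\in H$, choose witnesses $h,h'$ and a set $Q\subseteq Z$ of $M$ common mistakes. Choose $Q_0\subseteq Q$ as in Lemma 7. Let $(\bar\omega,\bar\omega')$ be obtained by changing every index of $Q_0$ from drop to flip in both markings.

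This change leaves the kept examples as they were. It raises the reward of any concept by at most $\sum_{i\in Q_0}w_i$, and it raises the reward of the previous maximizer $h$ by exactly that amount. The weights are positive, so every concept admissible for $\bar\omega$ errs on all of $Q_0$. The same holds for $\bar\omega'$. Thus $E(\bar\omega)$ and $E(\bar\omega')$ both contain $Q_0$, and so each contains three quarters of $Q$. We have shown that
$$Q_0\subseteq E(\bar\omega)\cap E(\bar\omega')\qquad\text{and}\qquad N(\bar\omega,\bar\omega')\ge M/2.$$

The pair $(\omega,\omega')$ can be recovered from $(\bar\omega,\bar\omega')$ and $Q_0$. Hence each image has at most $\binom{N(\bar\omega,\bar\omega')}{s}$ preimages. Each preimage is at most $\rho^{-2s}$ times as probable as its image. Using $\binom Ns\le N^s/s!\le800^se^{N/800}$ and (10),
$$\mathbb P(H)\le\rho^{-2s}\,\mathbb E\left[\binom Ns\mathbf 1[N\ge M/2]\right]\le\left(\frac{800}{\rho^2}\right)^se^{-M/1600}\,\mathbb E\,e^{N/400}\le\frac\delta9.$$
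This holds for every sample, so (9) gives $\mathbb P(G)\le\delta/3$. ∎

### 4.5 Proof of Theorem 5

Write $y=d/(\varepsilon(K+d))$.

**Proof of the upper bound.** If $K<d$, then $y\ge1/(2\varepsilon)$ and the claim follows from (3). Suppose $K\ge d$. We run $\mathbb A_2$ with $w_i=2^{-i}$ and $\rho=\min\{1/3,K/(6m)\}$.

For these weights, an admissible concept can be found greedily. First call $L$ on the kept examples. Then go through the flipped indices in increasing order. For each, add the example with its label reversed and call $L$, removing the example again if the answer is $\bot$. Among concepts consistent with the kept examples, the last concept returned has the lexicographically largest vector of mistakes on the flipped indices. It is therefore admissible, however $L$ chooses its answers.

The number of unfaithful calls is at most the total number of flips, whose mean is at most $K/2$. We redraw the three markings until this total is at most $K$. This conditions on an event of probability at least $1/2$, so it at most doubles the failure probability. We therefore apply Theorem 4 with $\delta/2$.

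Since $6m/K\le12y\cdot m\varepsilon/d$, inequality (1) gives
$$d\,\mathrm{Log}\frac1\rho\le d\ln3+d\,\mathrm{Log}(24cy)+\frac{m\varepsilon}{2c}.$$
The error rate is thus at most $\varepsilon/2+O\big((d\,\mathrm{Log}\,y+\mathrm{Log}(1/\delta))/m\big)$. This is at most $\varepsilon$ for an $m$ of the claimed order. ∎

**Proof of the lower bound.** By (2), we may assume $y\ge10^9$, and it suffices to prove $m=\Omega((d/\varepsilon)\ln y)$ for any successful aggregator. Let
$$D=\lfloor d/2\rfloor,\qquad z=\frac m{40(K+d)},\qquad a=\frac{\ln z}4,\qquad N=\left\lfloor\frac{Dz}a\right\rfloor,\qquad\lambda=\frac{Na}m.$$
By (2), $z\ge y/2560\ge\max\{10^5,\sqrt y\}$. Also $\lambda\le D/(40(K+d))\le1/40$.

*The instance.* Let $\mathcal P$ be uniform on $[n]$, for large $n$, and let $f^\star$ be a uniformly random labeling. Independently, assign each point to at most one of $N$ *cells*, choosing each cell with probability $a/m$. With the remaining probability $1-\lambda$ the point is in no cell, and we call it *rigid*. Let $\mathbb C$ consist of the classifiers obtained from $f^\star$ by reversing at most $d$ cells. Its VC dimension is at most $d$.

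The expected number of cells containing no sample point is at least
$$N(1-a/m)^m\ge Ne^{-2a}\ge\frac{2D\sqrt z}{\ln z}\ge40D.$$
By (8), with probability at least $9/10$ there are at least $D$ such cells. In that case let $B$ consist of the first $D$ of them, and otherwise let $B=\emptyset$. Let $g$ be $f^\star$ reversed on the cells of $B$. Then $g\in\mathbb C[S]$. Given $X_1,\dots,X_m$, the labeling $g$ is uniform and independent of the cell assignment.

*The base learner.* Call an example in a submitted data set *dissenting* if its label differs from that given by $g$. The *ideal answer* is $\bot$ if some dissenting example is rigid, or if some cell contains both a dissenting and a nondissenting example of the call. In these cases no concept is consistent, since every concept differs from $g$ on a union of cells. Otherwise, the ideal answer is $g$ reversed on the cells of the dissenting examples.

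The clairvoyant base learner gives the ideal answer whenever that answer is $\bot$ or belongs to $\mathbb C$, and gives any valid answer otherwise. In particular, it answers every faithful call with $g$.

*What the calls reveal.* Consider the interaction in which all answers are ideal. Condition on $X_1,\dots,X_m$, on $g$, and on the aggregator's randomness. In each call, examine the dissenting points in order, stopping at the first rigid one. Whenever a point lies in a cell not yet encountered, expose all members of that cell. The exposed information determines the ideal answer.

At every stage, the unexamined points outside the exposed cells have independent assignments, each conditioned to avoid those cells. Such a point lies in a cell with probability at most $\lambda$. Each unfaithful call examines at most one rigid point, and faithful calls examine nothing. So the number $Y$ of exposed cells is stochastically dominated by the number of successes before the $K$th failure in independent Bernoulli($\lambda$) trials. Hence
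$$\mathbb EY\le\frac{K\lambda}{1-\lambda}\le\frac D{20},$$
and $Y\le D/2$ with probability at least $9/10$. On that event, every classifier given as an ideal answer reverses at most $D+D/2\le d$ cells of $f^\star$. The actual and ideal interactions then coincide.

*The aggregator errs.* Condition further on the assignments of the sample points, which determine $B$. With probability at least $4/5$, we have both $|B|=D$ and $Y\le D/2$, so that at least $D/2$ cells of $B$ are unexposed.

Call a point *untouched* if it is outside the sample, unexamined, and outside the exposed cells. The untouched points lie in cells of $B$ independently, each with a probability $p\in[Da/(2m),1/40]$. At such a point, $f^\star$ differs from $g$ exactly when the point lies in a cell of $B$. The output $\hat h$ is already determined, so it errs at the untouched points independently, each with probability at least $\min\{p,1-p\}=p$.

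All but at most $m+K$ rigid points are untouched. With probability tending to $1$ as $n\to\infty$, there are thus at least $2n/3$ untouched points. For large $n$, it follows that $\mathrm{er}(\hat h)\ge Da/(4m)$ with probability greater than $1/2$. The same holds for some fixed labeling and cell assignment. Therefore
$$m\ge\frac{D\ln z}{16\varepsilon}\ge\frac{D\ln y}{32\varepsilon}.\qquad∎$$

## 5. Remarks

Algorithm $\mathbb A_1$ can be run with a single incremental solver. One feeds it the sample in order, saves $3\,\mathrm{Log}^*(1/\varepsilon)$ equally spaced solutions, and votes. By Corollary 3, this is optimal whatever state the solver carries from one solution to the next.

Our lower bounds use a uniform distribution on a known finite set, so knowledge of $\mathcal P$ does not circumvent them. The lower bound of Theorem 2 also applies to rounds of interaction. If calls arrive in batches, the base learner can answer an entire batch with its answer to the union of that batch. Delegating optimal learning to one untrusted solver by sending it subsamples therefore takes $\Theta(\log^*(1/\varepsilon))$ rounds, however many calls each round contains.

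Two questions are left open. First, the two bounds of Theorem 2 can differ by a factor of order $K^3$ when $K$ grows with $1/\varepsilon$ but remains below the range of Corollary 3. We have not determined the exact dependence on $K$ there. Second, the lower bound for stateful base learners covers only faithful calls. We do not know whether a constant number of unfaithful calls to a stateful, sample-consistent base learner can achieve the optimal sample complexity.

## Appendix A. A Technical Lemma

The following is a finite-population counterpart of the overlap bound of Rawal and Zhivotovskiy (2026). The use of conditional inclusion probabilities in the proof follows their argument.

**Lemma 8.** *Let $\mathcal F$ be a family of subsets of $[m]$ of VC dimension at most $d$. Let $A$ contain each element of $[m]$ independently with probability $1/3$, and let $E$ be a random member of $\mathcal F$ that is always disjoint from $A$. If $E'$ is an independent copy of $E$, then $\mathbb E\,e^{|E\cap E'|/400}\le e^{2d}$.*

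**Proof.** Fix an event $G$ of probability $p>0$, and let $\beta_i=\mathbb P(i\in E\mid G)$. For $a\in(0,1]$, let $R=\{i:\beta_i\ge a\}$ and $n_a=|R|$. Let $\Pi$ be the number of distinct sets $F\cap R$ with $F\in\mathcal F$. By Sauer's lemma (Sauer, 1972),
$$\Pi\le\sum_{j\le d}\binom{n_a}j\le(5/a)^d(1+a/5)^{n_a}.$$
A fixed set $W$ avoids $A$ with probability $(2/3)^{|W|}$. Summing over the possible values of $E\cap R$ gives $\mathbb E(3/2)^{|E\cap R|}\le\Pi$. By Jensen's inequality, conditionally on $G$,
$$\frac25an_a\le\ln\frac32\cdot\mathbb E\big[|E\cap R|\ \big|\ G\big]\le\ln\frac\Pi p\le d\ln\frac5a+\frac{an_a}5+\ln\frac1p.$$
Thus $n_a\le\frac5a\left(d\ln\frac5a+\ln\frac1p\right)$, and
$$\sum_i\beta_i^{3/2}=\int_0^1\frac32\sqrt a\,n_a\,\mathrm da\le15\left((2+\ln5)d+\ln\frac1p\right)\le55d+15\ln\frac1p.\tag{11}$$

For a tuple $x\in[m]^k$, let $p(x)$ be the probability that $E$ contains all its entries. Put $\Phi_k(t)=\sum_{x\in[m]^k}p(x)^t$, so that $\Phi_0(t)=1$. Fix an integer $q\ge1$. For each $x$ with $p(x)>0$, apply (11) to the event that $E$ contains $x$, and use $\ln(1/p)\le2q\,p^{-1/(2q)}$. For $t\ge3/2$ this gives
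$$\Phi_{k+1}(t)\le\sum_{x:\,p(x)>0}p(x)^t\left(55d+15\ln\frac1{p(x)}\right)\le(55d+30q)\,\Phi_k\left(t-\frac1{2q}\right).$$
Iterating $q$ times, starting from $t=2$,
$$\mathbb E|E\cap E'|^q=\Phi_q(2)\le(55d+30q)^q\le(110d)^q+(60q)^q.$$
Finally, sum the exponential series using $q^q\le e^qq!$ to obtain
$$\mathbb E\,e^{|E\cap E'|/400}\le e^{110d/400}+\sum_{q\ge1}\left(\frac{60e}{400}\right)^q\le e^{2d}.\qquad∎$$

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*, 2023.

I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *Proceedings of the 37th Conference on Learning Theory*, 2024.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

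C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "Yes" or "No"? In *Proceedings of the 37th Conference on Learning Theory*, 2024.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. G. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

K. G. Larsen. Bagging is an optimal PAC learner. In *Proceedings of the 36th Conference on Learning Theory*, 2023.

K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

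N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

H. Simon. An almost optimal PAC algorithm. In *Proceedings of the 28th Conference on Learning Theory*, 2015.

V. Vapnik. *Estimation of Dependences Based on Empirical Data*. Springer-Verlag, 1982.
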